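# Core-Stable Noise in Differential Privacy: Matching Per-Instance Optimization for Every Loss and Every Coalition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-instance differential privacy (pDP) lets a curator tune the noise of each record to the dataset at hand, but it does not protect the tuning. We show that pure differential privacy (DP) can deliver the utility of such tuning at a logarithmic price. Let each of $n$ records rank $N$ possible outputs in an arbitrary way. We give an $\epsilon$-DP mechanism that publishes exactly $n$ values, one for each record. With high probability, no output is preferred to their own values by more than $O(\epsilon^{-1}\log^3N)$ records. This bound is independent of $n$, needs no metric, and is optimal up to one logarithm for fixed $\epsilon$. A nearly linear-time version loses one more logarithm. If a small constant fraction of the records may be exempted, the optimal bound is $\Theta(\epsilon^{-1}\log N)$. Consequently, one DP release serves almost every record at least as well as any noise assignment that satisfies pDP with parameter of order $\epsilon/\log N$. The factor $\log N$ is necessary.

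## I. Introduction

Differential privacy [1] limits the influence of one record on a published result. If records are perturbed one at a time with a common noise law, that law must hide the most unusual possible record. Typical records then receive far more noise than they appear to need.

**Per-instance noise.** Ryu, Jang, and Yang [2] proposed giving each record its own noise law. In their noise variance optimization (NVO) game, the records choose Laplace scales so that a randomly drawn noisy record satisfies pDP [3] on the given dataset. Their experiments show large gains over identical noise.

**Limitations of pDP.** The constraint in [2] deletes one record while freezing the noise laws of the others. Those laws were chosen from the data, and this dependence is not protected. For instance, if general noise laws are allowed, sending every record to the value of the first record meets the constraint with parameter zero and reveals that record. Moreover, a common payoff protects only aggregate utility. It says little about how a small group is served.

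**In this paper,** we answer the following question:

> ***Can a mechanism that is DP from end to end serve every group of records as well as the best per-instance noise that the group could choose for itself?***

We replace Nash equilibrium by the *core*: no sizable coalition should prefer a common alternative to what its members received. This one property implies a comparison with all pDP noise assignments, and we show that it can be achieved under pure DP.

**Challenges.** Preferences can be cyclic, and a record can belong to many potential coalitions at once. A menu of $K$ outputs can leave coalitions of size about $n/K$. Selecting it with one exponential mechanism adds an error of order $K\log N/\epsilon$, so the standard argument gives only $\sqrt{n\log N/\epsilon}$. The published values must also be matched one-to-one with the records. Each noisy count leaves records without a value or values without a record, and the affected records may all prefer the same alternative.

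**Contributions.**

- We construct a pure DP release whose blocking coalitions have polylogarithmic size for arbitrary preferences, together with a nearly linear-time version (Theorem 1).
- We prove that this release competes with every pDP noise assignment on every subpopulation (Theorem 2).
- We show that the price of upgrading pDP to DP is $\Theta(\log N)$, and that Theorem 1 without exemptions is optimal up to one logarithm (Theorem 3).
- As a by-product, we show that approximate core existence theorems for committee elections carry over to pure DP (Theorem 4).

## II. Related works

### A. Data-dependent noise and synthetic data

Smooth sensitivity [4] calibrates noise to the data for numerical queries. Redberg and Wang [5] study how to publish pDP losses safely. Feldman et al. [6] give private density estimators that are instance-optimal in Wasserstein distance up to polylogarithmic factors. Their guarantee concerns one average in a metric space. Ours holds for every coalition and depends only on how each record orders the outputs.

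Li, Qardaji, and Su [7] obtain approximate DP from sampling followed by an anonymization whose generalization map is independent of the data. The anonymizations we compare against may be optimized for the data.

### B. Relation to private covering

Private set cover and clustering [8], [9] are the closest algorithmic precedents. There, a record's total contribution to the objective is bounded. With a ranking, a record can keep objecting after it has been served many times.

Our fast algorithm uses the subsampled one-sided threshold test of Ghazi et al. [9], with individual charging as in [10]. We combine it with the random-order halving argument familiar from randomized incremental algorithms. The observation that removing a fixed number of records from a queue keeps two datasets adjacent also appears in [11].

### C. Game theory

Jiang, Munagala, and Wang [12] prove that approximately stable committees exist. We use their theorem, and our shrinking rounds are modeled on their iterated rounding. Fish, Gonczarowski, and Hart [13] study a related non-private problem, in which every agent must receive its favorite offered good. We do not impose that requirement.

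Fain, Goel, and Munagala [14] use the exponential mechanism for approximate core allocations of divisible goods. Hillebrand et al. [15] study private single-winner voting. We know of no earlier private mechanism with polylogarithmic blocking coalitions for arbitrary rankings.

## III. Preliminary

A dataset is $\mathcal D=(x_1,\dots,x_n)\in\mathcal X^n$ with $n\ge2$. Outputs lie in a finite alphabet $\mathcal Y$ of size $N\ge2$, such as the histogram bins of [2].

**Definition 1 ($\epsilon$-DP).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(\mathcal D)\in A]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in A]$ for all events $A$ and all $\mathcal D,\mathcal D'$ that differ in one record.

**Random sampling query.** A *noise profile* on $C\subseteq[n]$ gives each $i\in C$ a distribution $\mu_i$ on $\mathcal Y$. Drawing a random member of $C$ and applying its noise yields the law $Q_C=|C|^{-1}\sum_{i\in C}\mu_i$.

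**Definition 2 (pDP profile).** A profile on $C$, with $|C|\ge2$, is $\epsilon_0$-pDP if for all $i\in C$ and $z\in\mathcal Y$,
$$e^{-\epsilon_0}Q_{C\setminus\{i\}}(z)\le Q_C(z)\le e^{\epsilon_0}Q_{C\setminus\{i\}}(z).$$

This is the constraint of [2], with arbitrary noise laws in place of Laplace laws.

**Preferences.** Fix any loss $L:\mathcal X\times\mathcal Y\to\mathbb R\cup\{\infty\}$. Write $z\succ_i y$ if $L(x_i,z)<L(x_i,y)$. Since $\mathcal X$ may be the set of all rankings of $\mathcal Y$, each record may hold its own private ranking.

A *menu* is a nonempty set $W\subseteq\mathcal Y$. We write $z\succ_iW$ if $z\succ_iy$ for every $y\in W$. A record's *favorite* in $W$ minimizes its loss, with ties broken by a public order.

We use two published results.

**Fact 1 ([12, Theorem 1], for rankings).** For every set $U$ of records and integer $K\ge1$, some menu $W$ with $|W|\le K$ satisfies $|\{i\in U:z\succ_iW\}|\le32|U|/K$ for all $z\in\mathcal Y$.

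**Fact 2 ([16], [17]).** Fix $\epsilon\in(0,1)$. Every $\epsilon$-DP mechanism that estimates all prefix sums of $M$ bits has expected maximum error $\Omega(\log^2M)$ on some input, even if it receives all bits in advance.

## IV. The noise assignment game

### A. Definitions of players, strategies, and payoffs

**Players.** The players are the $n$ records.

**Strategies.** The curator assigns a value $a_i\in\mathcal Y$ to each player and publishes only the multiset $\{a_1,\dots,a_n\}$. A coalition may object by naming one alternative $z\in\mathcal Y$ for all its members.

**Payoffs.** Player $i$ receives $-L(x_i,a_i)$. It supports an objection $z$ when $z\succ_i a_i$.

**Definition 3 (Stable release).** An assignment $a$ is *$(k,\eta)$-stable* if there is an exempt set $E\subseteq[n]$ with $|E|\le\eta n$ such that
$$|\{i\notin E:z\succ_i a_i\}|\le k\qquad\text{for every }z\in\mathcal Y.$$
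A mechanism is a *$(k,\eta,\beta)$-stable release* if it outputs a multiset of $n$ values that, on every dataset, is the multiset of a $(k,\eta)$-stable assignment with probability at least $1-\beta$.

The main case is $\eta=0$, in which nobody is exempt. Three questions arise.

- ***Q1:** Is stability compatible with DP?*
- ***Q2:** Does stability capture the benefit of per-instance noise?*
- ***Q3:** How small can $k$ be?*

### B. A private stable release *(Answer to Q1)*

**Theorem 1.** *Let $0<\epsilon\le1$, $0<\beta\le1/2$, and $0\le\eta\le1/2$. Put*
$$J=\lceil\log_2\min\{n,N,1/\eta\}\rceil,\qquad 1/0=\infty.$$
*For every loss $L$, the following hold with absolute constants.*

1. *There is an $\epsilon$-DP $(k,\eta,\beta)$-stable release with $k=O\big(J^2\ln(N/\beta)/\epsilon\big)$.*
2. *There is one with $k=O\big(J^2\ln^2(N/\beta)/\epsilon\big)$ that uses $O(nNJ\log N)$ loss comparisons, arithmetic operations, and random draws.*

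For $\eta=0$ and $\beta=1/N$, part 1 gives $k=O(\epsilon^{-1}\log^3N)$, however large $n$ is. For constant $\eta>0$ and $\beta$, it gives $k=O(\epsilon^{-1}\log N)$. The running time in part 2 is nearly linear in the size $nN$ of the preference table.

**Remark 1 (Repeated queries).** A uniform draw from the release is a random sampling query in which $\mu_i$ is the law of $a_i$. By post-processing, any number of such draws are jointly $\epsilon$-DP. This guarantee includes the dependence of the $\mu_i$ on the data.

### C. Comparison with every pDP profile *(Answer to Q2)*

**Theorem 2.** *Let $a$ be $(k,\eta)$-stable. For every $C\subseteq[n]$ with $|C|\ge2$ and every $\epsilon_0$-pDP profile on $C$,*
$$\sum_{i\in C}\ \Pr_{z\sim\mu_i}[z\succ_i a_i]\ \le\ \eta n+k\,(1+\epsilon_0|C|).$$

**Remark 2 (Intuition of Theorem 2).** Take $\eta=0$. Any subpopulation may leave and optimize its own pDP noise, even after seeing the assignment. The expected fraction of its members who gain anything is at most $k/|C|+k\epsilon_0$. No approximation factor is applied to the losses. For losses in $[0,1]$, the same quantity bounds the subpopulation's gain in mean loss.

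### D. Lower bounds *(Answer to Q3)*

**Theorem 3.** *Let $\mathcal X=\mathcal Y=[N]$.*

1. *Let $L(x,y)=\mathbf 1[x\ne y]$ and $m=\lfloor\ln N/(8\epsilon)\rfloor$. Assume $N>8^4$ and $2\le m\le n\le\sqrt N$. For every $\epsilon$-DP mechanism that outputs $n$ values, there is a dataset on which adding no noise is $\frac1{m-1}$-pDP, while the expected fraction of records whose value appears in the output is at most $N^{-1/4}$. Moreover, every $\epsilon$-DP $(k,\frac14,\frac12)$-stable release has $k\ge m/2$.*
2. *Let $L(x,y)=|x-y|$ and fix $\epsilon\in(0,1)$. Every $\epsilon$-DP $(k,0,1/N)$-stable release has $k+1=\Omega(\log^2\min\{n,N\})$.*

**Remark 3 (The price of upgrading pDP).** Fix small constants $\eta,\beta>0$. By Theorems 1 and 2, there is a constant $c>0$ with the following property. If $\epsilon_0$ and $1/n$ are at most $c\epsilon/\log N$, then with probability $1-\beta$ no $\epsilon_0$-pDP profile improves on our release for more than a $3\eta$ fraction of the records in expectation. By Theorem 3, a profile with $\epsilon_0=O(\epsilon/\log N)$ can improve on any $\epsilon$-DP release for almost all records. The worst-case price is therefore $\Theta(\log N)$.

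## V. Algorithm finding a stable release

The algorithm runs in $J$ rounds. In each round, a leader proposes a menu and a follower publishes a list of objections. Most records that support no published objection are seated at their favorites. The others continue to the next round.

Set
$$\Lambda=\lceil20\ln(N/\beta)\rceil,\qquad \alpha=\frac{\epsilon}{6J},\qquad \kappa=\frac\Lambda\alpha,\qquad \ell=384\kappa,$$
$$K_1=\Big\lceil\min\Big\{N,\frac n{12\kappa}\Big\}\Big\rceil,\qquad K_{j+1}=\lceil K_j/2\rceil.$$
Given a menu $W$, a set $Z\subseteq\mathcal Y$ *captures* record $i$ if $z\succ_iW$ for some $z\in Z$. Let $g_U(W,Z)$ be the number of captured records in $U$, and define
$$F_U(W)=\max_{Z\subseteq\mathcal Y}\big(g_U(W,Z)-\ell|Z|\big)\ \ge0.$$

**Algorithm 1 (Propose, object, seat).** Start with $U_1=[n]$. For $j=1,\dots,J$:

1. **Propose.** Draw a menu $W_j$ of size at most $K_j$ with probability proportional to $\exp(-\alpha F_{U_j}(W_j))$.
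2. **Object.** Draw $Z_j\subseteq\mathcal Y$ with probability proportional to $\exp\big(\alpha(g_{U_j}(W_j,Z_j)-3\ell|Z_j|)\big)$.
3. **Seat.** For each $y\in W_j$, queue by index the uncaptured records of $U_j$ whose favorite is $y$. If the queue has length $m_y$, put
$$c_{j,y}=\max\{0,\lfloor m_y+\zeta_y-\kappa\rfloor\},$$
where $\zeta_y$ is fresh Laplace noise of scale $1/\alpha$. Assign $y$ to the first $\min\{c_{j,y},m_y\}$ records in the queue. Let $U_{j+1}$ be the records of $U_j$ that remain unassigned.

List $c_{j,y}$ copies of $y$ for all $j$ and $y$. Truncate the list to length $n$, or pad it with a fixed value $y_0$, and output it as a multiset.

**Role of the follower.** Steps 1 and 2 are exponential mechanisms [18]. The leader's error is of order $\kappa K_j$, which is far too large for the final guarantee. The follower isolates this error in a set of records with a public description. Outside that set, every coalition has size $O(\kappa)$. Because the description is public, the remaining sets of two adjacent datasets stay adjacent.

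**A fast version.** For part 2 of Theorem 1, we replace Steps 1 and 2 by repeated scans of $\mathcal Y$ in random order. A scan accepts an output when many sampled records prefer it to the current menu. Each acceptance that helps a record halves, in expectation, the number of remaining outputs that could be accepted and help it again. Each record therefore pays for only logarithmically many acceptances. Appendix B gives the details.

## VI. Examples

In the first two examples, $a$ is a $(k,0)$-stable assignment from Theorem 1.

### A. Noise adapted to local density

Let $\mathcal X=\mathcal Y$ be any finite metric space, with distance as the loss. For every $z$ and $r$, at most $k$ of the records within distance $r$ of $z$ are moved farther than $r$, since all such records prefer $z$.

Let $r_m(x_i)$ be the smallest radius of a closed ball around $x_i$ that contains $m$ records. Then, *simultaneously for all $m\le n$, all but $kn/m$ records move by at most $2r_m(x_i)$.*

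To see this, use the greedy selection of [19]. Scan these balls by increasing radius, and keep each ball that shares no record with a ball already kept. At most $n/m$ balls are kept, and each $x_i$ lies within $2r_m(x_i)$ of a kept center. A record moved farther prefers that center, and each center has at most $k$ such records. Thus the density-dependent noise sought in [2] is available under full DP in every finite metric space.

### B. Anonymized tables

Let $\mathcal X=\{0,1\}^d$ and $\mathcal Y=\{0,1,*\}^d$. The loss is the number of stars if the pattern agrees with the record, and infinity otherwise. For constant $\beta$, Theorem 1 gives $k=O(d\log^2n/\epsilon)$.

An $m$-anonymous version of the table uses at most $n/m$ distinct patterns. Hence, compared with any such version, including an optimal one, all but $kn/m$ records receive a truthful pattern with no more stars.

### C. Committee elections

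Now let each of $n$ voters have a complete, transitive preference over subsets of $\mathcal Y$, under which supersets are weakly better. Call a class of such preferences *$c$-stable*, where $c\ge1$, if the following holds. For every electorate $U$ from the class and every $K\ge1$, some $W$ with $|W|\le K$ satisfies $|\{i\in U:V\succ_iW\}|\le c|V||U|/K$ for all $V\subseteq\mathcal Y$. The class of all such preferences is $32$-stable [12], and approval preferences are $1$-stable [20].

**Theorem 4.** *For every $c$-stable class, $K\ge1$, $\epsilon>0$, and $\gamma,\beta\in(0,1/2]$, some $\epsilon$-DP rule selects at most $K$ candidates $W$ such that, with probability at least $1-\beta$, every $V\subseteq\mathcal Y$ satisfies*
$$|\{i:V\succ_iW\}|\le c|V|\left(\frac n{(1-\gamma)K}+O\Big(\frac{(\gamma^{-1}+\log2K)\log(2K)\ln(N/\beta)}{\epsilon}\Big)\right).$$

For fixed $\gamma$, $\epsilon$, and $\beta$, polylogarithmically many voters per seat thus suffice to come within a factor $1+O(\gamma)$ of the non-private guarantee.

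## VII. Conclusion

For any per-record loss on a finite alphabet, pure DP can match optimized per-instance noise at a logarithmic cost in the privacy parameter. At a polylogarithmic cost, it does so for all subpopulations at once.

The results have limits. Without exemptions, a gap remains between $\log^2N$ and $\log^3N$. The fast algorithm is polynomial in $N$, which may be exponential in the dimension. The constants are large, and we make no empirical claims. Finally, the KL objective of [2] is not a per-record loss and is not covered directly.

## Appendix A. Proof of Theorem 1, part 1

### A. Privacy

The *transcript* consists of all $W_j$, $Z_j$, and $c_{j,y}$. It determines the output. Together with the data, it also determines every $U_j$.

Fix a record $v$. Compare the actual run with a run that uses the same public parameters but starts from $U_1'=[n]\setminus\{v\}$.

**The remaining sets stay adjacent.** We claim that, along any fixed transcript, $U_j'\subseteq U_j$ and $|U_j\setminus U_j'|\le1$. Equal sets remain equal, so suppose $U_j=U_j'\cup\{u\}$.

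If $u$ is captured, all queues agree, and $u$ remains the only extra record. Otherwise exactly one queue differs. Let its published count be $c$. If $u$ is not among its first $c$ records, both runs seat the same records. If it is, the actual run seats $u$ and the first $c-1$ records of the shorter queue, or all of them if there are fewer. The remainders then differ only by the $c$-th record of the shorter queue, if it exists. This proves the claim.

**Each step costs at most $\alpha$.** Adding one record increases every $F_U(W)$ and every $g_U(W,Z)$ by an amount in $[0,1]$. All unnormalized weights therefore change by factors in $[e^{-\alpha},1]$ in Step 1, and in $[1,e^\alpha]$ in Step 2. After normalization, each probability changes by a factor in $[e^{-\alpha},e^\alpha]$. In Step 3, at most one queue length changes, and it changes by one, so the Laplace noise gives the same bound.

Multiplying the conditional probabilities shows that the two transcript laws are within a factor $e^{3J\alpha}=e^{\epsilon/2}$ in both directions. The second run does not depend on $x_v$. Replacing $x_v$ thus changes any probability by a factor of at most $e^\epsilon$.

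### B. One round

Condition on the earlier rounds and omit the index $j$. Assume the invariant
$$K=N\qquad\text{or}\qquad|U|\le12\kappa K,\tag{1}$$
which holds in round 1. Note that $\alpha\kappa=\Lambda$, $\kappa\ge1$, and $Ne^{-\Lambda}\le1/2$.

**The leader's error.** Some allowed menu has $F_U=0$. If $K=N$, take $\mathcal Y$. Otherwise, Fact 1 gives a menu against which each $z$ has at most $32|U|/K\le\ell$ supporters, so $g_U\le\ell|Z|$ for all $Z$. There are at most $N^K$ allowed menus. Hence
$$\Pr[F_U(W)>\kappa K]\le N^Ke^{-\Lambda K}\le Ne^{-\Lambda}.\tag{2}$$

**Few records are captured.** Fix $W$, and write $F=F_U(W)$ and $g(Z)=g_U(W,Z)$. Since $g(Z)-\ell|Z|\le F$,
$$g(Z)-3\ell|Z|\le2F-g(Z)-\ell|Z|.$$
The empty set has weight one in Step 2, so the normalizer is at least one. Therefore
$$\Pr[g(Z)>2F+\kappa]\le e^{-\Lambda}\sum_{Z\subseteq\mathcal Y}e^{-\alpha\ell|Z|}\le e^{-\Lambda}(1+e^{-\Lambda})^N\le2e^{-\Lambda}.\tag{3}$$

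**No large coalition remains uncaptured.** For $z\in\mathcal Y$, the number of uncaptured records with $z\succ_iW$ is $g(Z\cup\{z\})-g(Z)$. If this exceeds $3\ell+\kappa$, then $z\notin Z$, and $Z\cup\{z\}$ is at least $e^\Lambda$ times as likely as $Z$. The map $Z\mapsto Z\cup\{z\}$ is injective on such sets, so their total probability is at most $e^{-\Lambda}$. Thus, except with probability $Ne^{-\Lambda}$,
$$|\{i\in U\text{ uncaptured}:z\succ_iW\}|\le3\ell+\kappa=1153\kappa\quad\text{for all }z.\tag{4}$$

**Every seat is filled.** Except with probability $Ne^{-\Lambda}$, all $|\zeta_y|\le\kappa$. In that case
$$0\le m_y-c_y\le2\kappa+1\le3\kappa\quad\text{for all }y\in W.\tag{5}$$

The round therefore fails with probability at most $4Ne^{-\Lambda}$. On success, (2) and (3) show that at most $3\kappa K$ records are captured, and (5) leaves at most $3\kappa K$ records in the queues. Hence
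$$|U_{j+1}|\le6\kappa K_j\le12\kappa K_{j+1},\tag{6}$$
which restores (1).

### C. All rounds

Since $J\le N$, all rounds succeed with probability at least $1-4N^2e^{-\Lambda}\ge1-\beta$. By (5), every published seat is then filled by a distinct record. No truncation occurs, and there are exactly $|U_{J+1}|$ padding values. Assign $y_0$ to the records of $U_{J+1}$.

A record seated in round $j$ receives its favorite in $W_j$. It prefers $z$ to its value exactly when $z\succ_iW_j$. By (4), each $z$ has at most $1153J\kappa$ supporters among all seated records.

Finally, $K_J=\lceil2^{1-J}\min\{N,n/(12\kappa)\}\rceil$. By (6) and the choice of $J$,
$$|U_{J+1}|\le2^{-J}\min\{12\kappa N,n\}+6\kappa\le\max\{12\kappa,\eta n\}+6\kappa.$$
After exempting up to $\lfloor\eta n\rfloor$ of these records, at most $18\kappa$ remain. The assignment is $(k,\eta)$-stable with
$$k=(1153J+18)\kappa=O\big(J^2\ln(N/\beta)/\epsilon\big).\qquad\blacksquare$$

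## Appendix B. Proof of Theorem 1, part 2

**Lemma 1.** *Let $0<\sigma\le1$, let $K<N$ be a positive integer, and let $\Lambda$ be as in Section V. There is an algorithm on sets $U\subseteq[n]$ that uses $O(nN\log N)$ operations and is $\sigma$-DP under addition or removal of a record. If $|U|\le K\Lambda/\sigma$, then except with probability $20N^2\Lambda e^{-\Lambda}$ it returns a menu $W$ with*
$$|W|\le K+1,\qquad|\{i\in U:z\succ_iW\}|\le2^{14}\Lambda^2/\sigma\quad\text{for all }z.$$

**Deduction of the theorem.** In round $j$, set $Z_j=\emptyset$. Take $W_j=\mathcal Y$ if $K_j=N$. Otherwise apply Lemma 1 with $K=K_j$ and $\sigma=\alpha/12$, so that its size hypothesis is (1). Keep Step 3 unchanged.

Each round costs at most $\sigma+\alpha\le3\alpha$, so the privacy proof still applies. Since $|W_j|\le2K_j$, inequality (5) again gives (6). The bound in (4) becomes $12\cdot2^{14}\Lambda\kappa$. The total failure probability is at most
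$$21N^3\Lambda e^{-\Lambda}\le21N^3e^{-\Lambda/2}\le21N^3(\beta/N)^{10}\le\beta.$$
The rest of Appendix A gives $k=O(J\Lambda\kappa)$, as claimed. It remains to prove the lemma.

### A. Notation and construction

Put
$$T=2\Lambda,\qquad\theta=T\Lambda,\qquad b^*=2^{13}\theta/\sigma,\qquad b_t=(127/128)^t\,K\Lambda/\sigma.$$
Start with $W=\{y_0\}$. For each $t\ge0$ with $b_t>b^*$, in increasing order, run the following *phase*.

1. Form a fresh sample $S\subseteq U$ by keeping each record independently with probability $p_t=32\theta/b_t$. Mark all sampled records active.
2. Scan $\mathcal Y$ in a fresh uniformly random order. At $z$, let $s_z$ count the active sampled records with $z\succ_iW$, for the current $W$. *Accept* $z$ and add it to $W$ if $s_z+\xi_z>2\theta$, where $\xi_z$ is a fresh exponential variable of mean $T$.
3. During the scan, a record becomes inactive once it has been counted in $T$ accepted tests of this phase.

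Return the final $W$. There are at most $1+128\ln N\le8\Lambda$ phases, each using $O(nN)$ operations. Also,
$$\sum_tp_t\le128\cdot32\theta/b^*=\sigma/2.\tag{7}$$

### B. Privacy

Condition on the earlier phases. Let $\tau$ consist of the scan order and the test results of the current phase. Given $\tau$, whether a record is counted in a test depends only on that record.

Adding a record to $S$ cannot make a rejection more likely. An acceptance has probability $\min\{1,e^{(s_z-2\theta)/T}\}$. This grows by a factor of at most $e^{1/T}$, and it does so in at most $T$ accepted tests. Thus
$$\Pr[\tau\mid S\cup\{v\}]\le e\,\Pr[\tau\mid S].\tag{8}$$
Now average over the sample, as in [9]. Adding $v$ to $U$ multiplies $\Pr[\tau]$ by a factor in
$$[\,1-p_t,\ 1+(e-1)p_t\,]\subseteq[e^{-2p_t},e^{2p_t}].$$
By (7), all phases together are $\sigma$-DP.

### C. Utility

**Records rarely become inactive.** Fix $S$, all $\xi_z$, and $i\in S$. Consider the scan without the inactivity rule. Let $O$ be the set of unscanned outputs that would currently be accepted. The counts $s_z$ only decrease, so $O$ only shrinks. Given the past, the next accepted output is uniform in $O$.

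Let $X=\{z\in O:z\succ_iW\}$, and let $I$ be the number of accepted tests so far that counted $i$. If the next accepted output lies in $X$, it is uniform in $X$. Then $I$ grows by one, and only outputs that $i$ strictly prefers to it can remain in $X$. Their expected number is at most $(|X|-1)/2$. If the accepted output lies outside $X$, then $I$ is unchanged and $X$ does not grow.

Hence $2^I|X|$ is a nonnegative supermartingale that starts at no more than $N$. To reach $I=T$, it must first reach at least $2^{T-1}$. By the maximal inequality, this has probability at most $N2^{1-T}\le Ne^{-\Lambda}$.

The scans with and without the rule agree until some record becomes inactive. By (7), the expected total sample size over all phases is at most $K\Lambda/2$. The probability that any record ever becomes inactive is therefore at most $N^2\Lambda e^{-\Lambda}$.

If no record becomes inactive, each phase ends with
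$$|\{i\in S:z\succ_iW\}|\le2\theta\quad\text{for all }z.\tag{9}$$
Indeed, an accepted output has no supporters left, and a rejected one had at most $2\theta$ when it was scanned.

**Progress on the sample implies progress on $U$.** Suppose that at the start of phase $t$, every coalition $C_z=\{i\in U:z\succ_iW\}$ has size at most $b_t$. This holds for $t=0$. We show that all coalitions have size at most $b_{t+1}$ at the end of the phase. Only those with $|C_z|\ge b_t/2$ need attention.

For such a $z$, the count $|S\cap C_z|$ has mean at least $16\theta$. By the Chernoff bound, it is at least $8\theta$ except with probability $e^{-2\theta}$. Let $R_z\subseteq C_z$ be the members who no longer prefer $z$ to the menu at the end of the phase. Then (9) gives
$$|S\cap R_z|\ge6\theta.\tag{10}$$

The set $R_z$ depends on $S$ only through $\tau$. For any fixed $A\subseteq U$, repeated use of (8) gives
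$$\Pr[A\subseteq S,\ \tau]=p_t^{|A|}\,\mathbb E_S\Pr[\tau\mid S\cup A]\le(ep_t)^{|A|}\Pr[\tau].$$
For any $\tau$ with $|R_z|\le b_t/128$, a union bound over subsets of $R_z$ yields
$$\Pr\big[|S\cap R_z|\ge6\theta\mid\tau\big]\le\binom{|R_z|}{6\theta}(ep_t)^{6\theta}\le\Big(\frac{e^2}{24}\Big)^{6\theta}\le e^{-6\theta}.$$
Outside these events, (10) forces $|R_z|>b_t/128$, so the coalition of $z$ ends with size at most $b_{t+1}$. Summed over $z$, the two exceptional events have probability at most $2Ne^{-\Lambda}$ per phase.

By induction, all final coalitions have size at most $b^*=2^{14}\Lambda^2/\sigma$.

**The menu is small.** Except with probability $Ne^{-\Lambda}$ per phase, all $\xi_z\le\theta$. Each accepted test then counts more than $\theta$ records. Each record is counted in at most $T$ accepted tests, so a phase accepts at most $T|S|/\theta=|S|/\Lambda$ outputs.

If any phase is run, then $b_0>b^*$, which implies $K\ge6$. The total sample size is a sum of independent indicators with mean at most $K\Lambda/2$. It exceeds $K\Lambda$ with probability at most $e^{-K\Lambda/6}\le e^{-\Lambda}$. Otherwise $|W|\le K+1$.

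The total failure probability is at most $(N^2\Lambda+24N\Lambda+1)e^{-\Lambda}\le20N^2\Lambda e^{-\Lambda}$. $\blacksquare$

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $m=|C|$ and $s(z)=\sum_{i\in C}\mu_i(z)$. Definition 2 gives
$$\frac{s(z)}m\le e^{\epsilon_0}\,\frac{s(z)-\mu_i(z)}{m-1},$$
and therefore
$$\mu_i(z)\le\big(1-e^{-\epsilon_0}(1-1/m)\big)s(z)\le(\epsilon_0+1/m)\,s(z).$$
Exempt records contribute at most $\eta n$ to the sum in the theorem. Each $z$ is preferred by at most $k$ other records, so these contribute at most
$$\sum_zk(\epsilon_0+1/m)s(z)=k(1+\epsilon_0m).\qquad\blacksquare$$

**Proof of Theorem 3, part 1.** Partition $[n]$ into groups with sizes in $[m,2m)$. Give all members of group $G$ a value $z_G$, chosen uniformly from $[N]$ and independently across groups.

Every value that occurs does so at least $m$ times. For the noiseless profile, each ratio $Q_{[n]}(z)/Q_{[n]\setminus\{i\}}(z)$ on the support lies between $(n-1)/n$ and $m/(m-1)$. The profile is thus $\frac1{m-1}$-pDP.

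If the records of $G$ are replaced by a fixed value, the output is independent of $z_G$ and contains it with probability at most $n/N$. By group privacy, the true output contains $z_G$ with probability at most $e^{2\epsilon m}n/N\le N^{-1/4}$. Averaging over the values $z_G$ gives the required dataset.

On that dataset, Markov's inequality shows that the values of at least $3n/4$ records are absent from the output with probability at least $1-4N^{-1/4}>1/2$. A $(k,\frac14,\frac12)$-stable release therefore has an outcome that has this property and is also stable. Each of these records prefers its own value to its assigned one, and there are at most $n/m$ distinct values. Hence $3n/4\le n/4+kn/m$, so $k\ge m/2$. $\blacksquare$

**Proof of Theorem 3, part 2.** Let $M=\min\{n,N-1\}$. Given $M$ bits, set $x_t=t$ if bit $t$ is one, and place every other record at $N$. Changing one bit changes one record. For $t\le M$, the $t$-th prefix sum equals $|\{i:x_i\le t\}|$. Estimate it by the number of released values that are at most $t$, clipped to $[0,M]$.

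A record with $x_i\le t<a_i$ prefers $t$, and a record with $a_i\le t<x_i$ prefers $t+1$. Under a $(k,0)$-stable assignment, there are at most $k$ records of each kind, so every estimate has error at most $k$. The expected maximum error is at most $k+M/N\le k+1$. Fact 2 completes the proof. $\blacksquare$

## Appendix D. Proof of Theorem 4

For $\lambda\ge0$, let $\Delta_\lambda(W)$ be the least number of voters whose removal leaves $|\{i:V\succ_iW\}|\le\lambda|V|$ for every $V$. Replacing one voter changes $\Delta_\lambda(W)$ by at most one.

In this appendix, put $R=\lceil\log_22K\rceil$ and $\kappa=2R\ln(NR/\beta)/\epsilon$. Let $K_1=\lceil(1-\gamma)K\rceil$ and $K_j=\lfloor\gamma K2^{1-j}\rfloor$ for $j\ge2$. Let $t$ be the last index with $K_t\ge1$. Then
$$t\le R,\qquad\sum_{j\le t}K_j\le K,\qquad K_t\le2/\gamma.$$
If $t\ge2$, we also have $K_1/K_2\le4/\gamma$, and $K_j/K_{j+1}\le3$ for $2\le j<t$.

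Define $u_0=n$, $\lambda_0=0$, and $W_0=\emptyset$. For $j\ge1$, let $u_j=\kappa K_j$ and $\lambda_j=\lambda_{j-1}+cu_{j-1}/K_j$. In round $j\le t$, draw a nonempty set $A$ with $|A|\le K_j$ with probability proportional to
$$\exp\big(-\epsilon\,\Delta_{\lambda_j}(W_{j-1}\cup A)/(2R)\big),$$
and set $W_j=W_{j-1}\cup A$. Each round is $\epsilon/R$-DP, so the output $W_t$ is $\epsilon$-DP.

Suppose $\Delta_{\lambda_{j-1}}(W_{j-1})\le u_{j-1}$, which holds for $j=1$. Apply $c$-stability to the removed voters with budget $K_j$. Since supersets are weakly better, this gives an allowed $A$ with $\Delta_{\lambda_j}(W_{j-1}\cup A)=0$. Therefore
$$\Pr[\Delta_{\lambda_j}(W_j)>u_j]\le N^{K_j}\big(\beta/(NR)\big)^{K_j}\le\beta/R.$$

With probability at least $1-\beta$, all rounds succeed. Every $V$ then has at most $(\lambda_t+u_t)|V|$ supporters, where
$$\lambda_t+u_t\le\frac{cn}{(1-\gamma)K}+c\kappa\Big(\frac4\gamma+3R\Big)+\frac{2\kappa}\gamma.$$
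We may assume $K<N$, since otherwise $W=\mathcal Y$ suffices. Then $\ln(NR/\beta)=O(\ln(N/\beta))$, which gives the stated bound. $\blacksquare$
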